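\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hbb}{\widehat{\mathbf{b}}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vare}{\varepsilon}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
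\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Minimax rates of joint estimation from arbitrary sets of forward rates
       in a stable discrete time random field HJM type model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stable Gaussian no-arbitrage forward rate model of G\'all, Pap and
van Zuijlen, with a known initial curve, a fixed number of market price of risk
parameters and a compact parameter set. We determine the minimax rates of
estimation for every finite set of observed forward rates, and show that the
joint maximum likelihood estimator (MLE) attains them. For the volatility and
the autoregression parameter the rate is $N^{-1/2}$ wherever the $N$
observations are placed, and choosing them sequentially does not improve it.
The market price of risk can be estimated consistently if and only if the least
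eigenvalue of an explicit matrix diverges. In that case the MLE is
asymptotically normal and efficient at interior parameter points. For nested
samples, divergence faster than an iterated logarithm gives strong consistency.
This order is sharp: with autoregression parameter zero, we construct samples
on which the MLE is efficient but almost surely fails to converge to the true
value.
\end{abstract}

\section{Introduction}

This paper asks how much can be learned from a given collection of forward
rates in the Heath--Jarrow--Morton (HJM) type model of G\'all, Pap and van
Zuijlen \cite{GPZ06}. In \cite{GPZ14} those authors proved that the joint
maximum likelihood estimator (MLE) is strongly consistent and asymptotically
normal when the sample fills a rectangle of dates and maturities, both sides
being of order $n$. They found the rate $n^{-1}$ for the volatility and the
autoregression parameter, and $n^{-1/2}$ for the market price of risk. Markets,
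however, quote few maturities, and quotes may be missing. We find how far the
assumption on the sample can be weakened, and whether another sample could give
better rates.

We first recall the model. Write $\NN=\{1,2,\dots\}$ and $\ZZ_+=\NN\cup\{0\}$.
Let $f_{k,\ell}$ be the rate quoted at date $k\in\ZZ_+$ for the period
$[k+\ell,k+\ell+1)$; we call $\ell\in\ZZ_+$ its maturity. As in \cite{GPZ14},
the initial curve $(f_{0,\ell})_{\ell\in\ZZ_+}$ is deterministic and known. Put
\[
 X_{k,\ell}:=f_{k,\ell}-f_{k-1,\ell+1},\qquad X_{k,-1}:=0,
 \qquad k\in\NN,\ \ell\in\ZZ_+ .
\]
The no-arbitrage equations (see \cite[Section 1]{GPZ14}) read
\begin{equation}\label{model}
 X_{k,\ell}-\varrho X_{k,\ell-1}
 =\beta\eta_{k,\ell}+\frac{\beta^2}{2}\sum_{j=0}^{2\ell}\varrho^j
  -\beta\sum_{j=\ell}^{J}b_j\varrho^{j-\ell},
\end{equation}
where the $\eta_{k,\ell}$ are independent standard normal variables and
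$J\in\ZZ_+$ is fixed. The unknown parameter is $\theta=(\beta,\varrho,\bb)$.
Here $\beta$ is the volatility, $\varrho$ is the autoregression parameter and
$\bb=(b_0,\dots,b_J)$ is the market price of risk. Replacing $(\beta,\bb)$ by
$(-\beta,-\bb)$ does not change the law of the rates, so we fix the sign of
$\beta$. We treat the stable case
\[
 \theta\in\Theta:=(0,\infty)\times(-1,1)\times\RR^{J+1}.
\]
We also use the \emph{long run volatility} $\gamma:=\beta/(1-\varrho)$.

A \emph{design} is a finite non-empty set $A\subset\NN\times\ZZ_+$, and the
corresponding sample is $(f_a)_{a\in A}$. Our main goal is to prove upper and
lower risk bounds which match up to constants independent of the design. It
will be seen that for $\beta$ and $\varrho$ only the number of observations
affects the rate. For $\bb$ their position is decisive.

The closest earlier work is \cite{GPZ14}. Single parameters had been treated
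before: the volatility in \cite{GPZ04}, and $\varrho$ by F\"ul\"op and Pap
\cite{FP07,FP09}, who proved local asymptotic normality and strong consistency
in stable and unstable models with a simple discount factor. F\"ul\"op
\cite{F14} studied strong consistency for $\varrho$ when the same finitely many
maturities are observed at every date. General theorems on Gaussian likelihoods,
such as those of Mardia and Marshall \cite{MM} and Bachoc \cite{Ba}, assume that
the design is asymptotically informative. Deciding which designs are informative
is the main task here. To pass from Hellinger distances to the MLE we follow the
method of Ibragimov and Has'minskii \cite[Section I.5]{IH}, and the risk lower
bounds use Le Cam's two point method.

Section \ref{results} contains the theorems, and Section \ref{disc} discusses
them and works out examples. Appendix A gives the likelihood and the proofs.
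Appendix B contains the auxiliary facts which do not depend on the model.

\section{MLE and results}\label{results}

Fix a compact set $H\subset\Theta$. Unless stated otherwise, $c$ and $C$ denote
positive constants which depend only on $H$ and $J$ and may change from line to
line. We write $x\asymp y$ for $cy\leq x\leq Cy$. Symmetric matrices are
compared as quadratic forms.

Let $A$ be a design. For $a=(k,\ell)\in A$ let $d_a$ be the least
$d\in\{1,\dots,k\}$ such that $d=k$ or $(k-d,\ell+d)\in A$. Thus $d_a$ is the
time elapsed since the last known quote for the same period. The sample is
equivalent to the Gaussian vector $Y$ with coordinates
\[
 Y_a:=d_a^{-1/2}\,(f_{k,\ell}-f_{k-d_a,\ell+d_a}),\qquad a=(k,\ell)\in A .
\]
Its mean $\mu(\theta)$ and covariance matrix $\Sigma(\theta)$ are computed in
Remark \ref{like}. Up to a constant, the log-likelihood is
\begin{equation}\label{loglik}
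 \cL_A(\theta)=-\tfrac12\log\det\Sigma(\theta)
  -\tfrac12\,(Y-\mu(\theta))^\top\Sigma(\theta)^{-1}(Y-\mu(\theta)).
\end{equation}
Let $\hth_A=(\widehat\beta_A,\widehat\varrho_A,\hbb_A)$ be any measurable
maximiser of $\cL_A$ over $H$, and put
$\widehat\gamma_A:=\widehat\beta_A/(1-\widehat\varrho_A)$. The Fisher
information matrix is denoted by $\cI_A(\theta)$.

The rates depend on the design through three quantities:
\begin{equation}\label{NDG}
 N_A:=|A|,\qquad D_A:=\sum_{a\in A}d_a,\qquad
 G_A(\varrho):=\sum_{a\in A}\frac{w_aw_a^\top}{d_a}.
\end{equation}
Here, for $a=(k,\ell)$,
\[
 w_a:=\bigg(\sum_{i=0}^{d_a-1}R_\varrho(j,\ell+i)\bigg)_{j=0,\dots,J},
 \qquad
 R_\varrho(j,\ell):=\sum_{i=0}^{j\wedge\ell}\varrho^{j+\ell-2i},
\]
with $0^0=1$. Let $\lambda_A(\varrho)$ be the least eigenvalue of
$G_A(\varrho)$. For $u=(u_1,u_2,u_3)\in\RR\times\RR\times\RR^{J+1}$ define
\begin{equation}\label{norm}
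 \|u\|_{A,\theta}^2:=N_A(u_1^2+u_2^2)+D_A(u_1+\gamma u_2)^2
   +u_3^\top\big(\Id+G_A(\varrho)\big)u_3 .
\end{equation}

The first two theorems are the matching upper and lower bounds.

\begin{theorem}\label{upper}
For every design $A$, every $\theta\in H$ and every $x\geq0$,
\begin{equation}\label{tail}
 \PP_\theta\big(\|\hth_A-\theta\|_{A,\theta}^2\geq x\big)\leq C\ee^{-cx}.
\end{equation}
In particular, $\EE_\theta|\widehat\psi_A-\psi|^2\leq C/r$ whenever $(\psi,r)$
is one of the pairs
\begin{equation}\label{pairs}
 (\beta,N_A),\qquad(\varrho,N_A),\qquad(\gamma,D_A),\qquad
 \big(\bb,\,1+\lambda_A(\varrho)\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
For every interior point $\theta$ of $H$ there is $c_\theta>0$ with the
following property. For every design $A$ and every pair $(\psi,r)$ in
\eqref{pairs} there is $\theta'\in H$ such that all estimators $T$ satisfy
\[
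 \max_{\vartheta\in\{\theta,\theta'\}}
 \EE_\vartheta|T-\psi(\vartheta)|^2\geq \frac{c_\theta}{r}.
\]
For $\psi=\bb$, the point $\theta'$ has the same $\beta$ and $\varrho$ as
$\theta$. For $\psi=\beta$ and $\psi=\varrho$, the bound $c_\theta/N$ also holds
when $N$ distinct points are chosen one after another, each choice depending on
the rates already seen and on an independent randomisation.
\end{theorem}

For a sequence of designs $(A_n)$ we write the index $n$ in place of $A_n$.
The next theorem shows exactly which sequences allow the whole parameter to be
estimated.

\begin{theorem}\label{normal}
Let $\theta$ be an interior point of $H$ and let $(A_n)$ be any sequence of
designs.
\begin{itemize}
\item[\rm(i)] Suppose that $\lambda_n(\varrho)\to\infty$. Then $\hth_n$ is
consistent, $\cI_n=\cI_n(\theta)$ is invertible for large $n$, and
$\xi_n:=\cI_n^{-1/2}\nabla\cL_n(\theta)\distr\cN(0,\Id)$. Moreover,
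\begin{equation}\label{lan}
 \cL_n(\theta+\cI_n^{-1/2}z)-\cL_n(\theta)
 =z^\top\xi_n-\tfrac12|z|^2+o_{\PP}(1)
\end{equation}
uniformly for $z$ in bounded sets, and the MLE is asymptotically efficient:
\[
 \cI_n^{1/2}(\hth_n-\theta)=\xi_n+o_{\PP}(1)\distr\cN(0,\Id).
\]
\item[\rm(ii)] Suppose that $\lambda_n(\varrho)\not\to\infty$. Then no sequence
of estimators of the market price of risk is consistent at all points of a
neighbourhood of $\bb$, even if $\beta$ and $\varrho$ are known.
\end{itemize}
\end{theorem}

We turn to almost sure convergence.

\begin{theorem}\label{strong}
Let $\theta\in H$. For any sequence of designs,
$\|\hth_n-\theta\|_{n,\theta}^2=O(\log n)$ a.s. If
$A_1\subsetneq A_2\subsetneq\cdots$, then also
\[
 \|\hth_n-\theta\|_{n,\theta}^2=O(\log\log D_n)\qquad\text{a.s.}
\]
For such nested designs $(\widehat\beta_n,\widehat\varrho_n)$ is always strongly
consistent, and $\hbb_n$ is strongly consistent if
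\begin{equation}\label{loglog}
 \lambda_n(\varrho)/\log\log D_n\to\infty .
\end{equation}
\end{theorem}

The following example shows that the limit $\infty$ in \eqref{loglog} cannot be
replaced by a positive lower limit.

\begin{theorem}\label{example}
Let $\theta=(\beta,0,\bb)$ be an interior point of $H$. For an infinite set
$\cT\subset\NN$ put $t_n:=|\cT\cap[1,n]|$ and
\[
 A_n:=\big(\{1,\dots,n\}\times\{0,\dots,J+2\}\big)
      \setminus\{(k,J):k\notin\cT\}.
\]
Then $D_n\asymp n^2$ and $\lambda_n(0)\asymp t_n$ for large $n$, so the MLE is
asymptotically efficient at $\theta$. There is also an estimator which is
strongly consistent at every point of $H$. Nevertheless, there is $\kappa>0$,
depending only on $\theta$ and $H$, such that
\[
 t_n\leq\kappa\log\log n\ \text{ for large $n$}
 \quad\Longrightarrow\quad
 \PP_\theta(\hbb_n\to\bb)=0 .
\]
\end{theorem}

\section{Discussion of the results}\label{disc}

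The quantities in \eqref{NDG} are easy to evaluate for the usual kinds of data.

\begin{proposition}\label{designs}
In the following statements the constants may depend on $\varrho$ and $\cM$.
\begin{itemize}
\item[\rm(i)] If all dates in $A$ are at most $K$, then
$\lambda_A(\varrho)\leq CK$. For $A=\{1,\dots,K\}\times\{0,\dots,L\}$ with
$L>J$,
\[
 N_A=K(L+1),\qquad D_A=KL+\tfrac12K(K+1),\qquad \lambda_A(\varrho)\asymp K .
\]
\item[\rm(ii)] Let $\varrho\neq0$ and $A_n=\{1,\dots,n\}\times\cM$, where
$\cM\subset\ZZ_+$ is finite and non-empty. Suppose that $\cM$ contains every
maturity less than $J$. Then, for large $n$, we have
$\lambda_n(\varrho)\asymp n$ if $\cM$ has at least two further elements, and
$\lambda_n(\varrho)\asymp\log n$ if it has exactly one. For all other sets $\cM$
the sequence $\lambda_n(\varrho)$ is bounded.
\item[\rm(iii)] Suppose that any two elements of $\cT\subset\NN$ differ by more
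than $J$, and let $A_n=(\cT\cap[1,n])\times\{0,\dots,J\}$. Then
\[
 1+\lambda_n(\varrho)\asymp1+\sum_{k\in\cT,\ k\leq n}\frac1k .
\]
\end{itemize}
\end{proposition}

By (i) and Theorem \ref{lower}, the rates in \cite{GPZ14} are optimal. No other
design of the same size gives a better rate for $\beta$ or $\varrho$, and no
design over the same dates gives a better rate for $\bb$. By (ii), when
$\varrho\ne0$, a fixed set of $J+2$ suitable maturities already gives the rate
$n^{-1/2}$ for $\bb$. With $J+1$ fixed maturities the best rate is
$(\log n)^{-1/2}$, and with fewer there is no consistent estimator. In (iii),
$\bb$ is consistently estimable exactly when $\sum_{k\in\cT}1/k=\infty$.

It may be surprising that the correlation parameter $\varrho$ can be estimated
at the full rate from observations which are almost independent. The reason is
the absence of arbitrage. For large $\ell$ the mean of $X_{k,\ell}$ is close to
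$\gamma^2/2$ and its variance is close to $\gamma^2(1-\varrho)/(1+\varrho)$.
These two numbers determine $\beta$ and $\varrho$. The effect disappears if the
drift is removed, and also if forward rates are replaced by zero coupon bond
prices $P_{k,m}=\exp\{-\sum_{j=0}^{m-k-1}f_{k,j}\}$.

\begin{proposition}\label{bonds}
In each of the following two cases, neither $\beta$ nor $\varrho$ has an
estimator which is consistent on a non-empty open set of parameters.
\begin{itemize}
\item[\rm(i)] The right hand side of \eqref{model} is replaced by
$\beta\eta_{k,\ell}$, and the sample is $(f_{1,i^2})_{1\leq i\leq n}$.
\item[\rm(ii)] The model is \eqref{model}, and the sample is
$(P_{1,i^2+1})_{1\leq i\leq n}$.
\end{itemize}
\end{proposition}

Theorem \ref{example} should be compared with linear regression. With
deterministic regressors and i.i.d.\ centred errors of finite variance,
divergence of the least eigenvalue is enough for strong consistency of least
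squares (Lai, Robbins and Wei \cite{LRW}). With random regressors it is not
(Lai and Wei \cite{LW}). Our design is deterministic, but the frequent
observations see one component of $\bb$ only through its product with
$\varrho$. A fluctuation of iterated logarithm size can therefore be mistaken
for a small non-zero $\varrho$ together with a wrong $\bb$. The proof is a change
of measure argument in the spirit of Farrell \cite{Fa}. It uses no property of
the MLE except \eqref{tail}. Hence, when $t_n=o(\log\log n)$, no estimator at all
can both satisfy a bound of the form \eqref{tail} on $H$ and be strongly
consistent at $\theta$.

\vskip5mm
\noindent{\em Related models and open questions}\nopagebreak
\vskip2mm

Our constants are not claimed to be uniform as $|\varrho|\to1$ or $J\to\infty$.
Knowledge of the initial curve is essential: without it, a design with one quote
for each period would have a free mean for every observation. We do not know
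whether $\lambda_n(\varrho)\to\infty$ alone gives strong consistency of the MLE
for nested designs when $\varrho\neq0$. Nor have we determined which designs
give the best constant in the rate $N^{-1/2}$.

\section*{Appendix A: Proofs of the main results}
\renewcommand{\thesection}{A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{remark}{0}

\begin{remark}[The law of the sample]\label{like}\upshape
With $R_\varrho(j,-1):=0$ we have
\begin{align*}
 (1-\varrho^{\ell+1})^2-\varrho(1-\varrho^\ell)^2
   &=(1-\varrho)(1-\varrho^{2\ell+1}),\\
 R_\varrho(j,\ell)-\varrho R_\varrho(j,\ell-1)
   &=\begin{cases}\varrho^{j-\ell},&j\geq\ell,\\0,&j<\ell.\end{cases}
\end{align*}
Hence the solution of \eqref{model} is
\[
 X_{k,\ell}=\frac{\gamma^2}{2}+\tau_\theta(\ell)
   +\beta\sum_{i=0}^{\ell}\varrho^{\ell-i}\eta_{k,i},
\]
where
\[
 \tau_\theta(\ell):=\frac{\gamma^2}{2}(\varrho^{2\ell+2}-2\varrho^{\ell+1})
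   -\beta g_{\varrho,\bb}(\ell),\qquad
 g_{\varrho,v}(\ell):=\sum_{j=0}^Jv_jR_\varrho(j,\ell).
\]
We regard a function of $\ell$ as an array on $\NN\times\ZZ_+$ which does not
depend on $k$.

To $a=(k,\ell)\in A$ attach the segment $\{(k-i,\ell+i):0\leq i<d_a\}$. These
segments are disjoint. Their union is
\[
 \overline A:=\{(k-i,\ell+i):(k,\ell)\in A,\ 0\leq i<k\},
\]
and $|\overline A|=D_A$. For an array $x$ put
$(Ux)_a:=d_a^{-1/2}\sum_{i=0}^{d_a-1}x_{k-i,\ell+i}$. Then $Y=UX$, and the rows
of $U$ are orthonormal. Let $\mathbf e$ be the unit vector
$(\sqrt{d_a/D_A})_{a\in A}$. Let $S$ be the shift $(Sx)_{k,\ell}=x_{k,\ell-1}$ on
square summable arrays, with $x_{k,-1}=0$. Then
\begin{equation}\label{musigma}
 \begin{aligned}
 \mu(\theta)&=\tfrac12\gamma^2\sqrt{D_A}\;\mathbf e+U\tau_\theta,\\
 \Sigma(\theta)&=\beta^2\,U(\Id-\varrho S)^{-1}(\Id-\varrho S^*)^{-1}U^* .
 \end{aligned}
\end{equation}
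Note also that
\begin{equation}\label{GU}
 v^\top G_A(\varrho)v=|Ug_{\varrho,v}|^2 .
\end{equation}
The rows of $U$ span the same space as the indicators of the sets
$\{(k-i,\ell+i):0\leq i<k\}$, $(k,\ell)\in A$. This space grows with $A$.
Therefore $N_A$, $D_A$ and $G_A(\varrho)$ are all non-decreasing in $A$.
\end{remark}

\noindent{\bf Notation.}
Put $p:=J+3$ and let $Q_{A,\theta}$ be the matrix of the quadratic form
\eqref{norm}. Note that $Q_{A,\theta}\geq\Id$ and $N_A\leq D_A$. We omit the
index $A$ when the design is fixed. For matrices, $\|\cdot\|$ is the operator
norm and $\|\cdot\|_F$ is the Frobenius norm. Put
\[
 \Delta_A(\theta,\theta'):=|\mu(\theta')-\mu(\theta)|^2
   +\|\Sigma(\theta')-\Sigma(\theta)\|_F^2 .
\]

Choose $\delta_0\in(0,1]$ and a compact box $H^*\subset\Theta$ whose interior
contains the closed $\delta_0$-neighbourhood of $H$. Choose $q<1$ with
$q>\max_{H^*}|\varrho|$. The following two facts hold on $H^*$, uniformly in the
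design.
\begin{itemize}
\item[(F1)] $\tau_\theta(\ell)$, $R_\varrho(j,\ell)$ for $j\leq J$, and their
partial derivatives of orders one and two are bounded in absolute value by
$Cq^\ell$.
\item[(F2)] $\Sigma(\theta)$ does not depend on $\bb$, its eigenvalues lie in
$[c,C]$, and its partial derivatives of orders one and two have operator norm at
most $C$.
\end{itemize}
The first is clear from the formulas. The second follows from \eqref{musigma},
since $\|S\|=1$ and $UU^*=\Id$. Finally, for $u=\theta'-\theta$ we have the exact
identity
\begin{equation}\label{gamma}
 (1-\varrho')(\gamma'-\gamma)=u_1+\gamma u_2 .
\end{equation}

\noindent{\bf Proof of Theorem \ref{upper}.}
The proof rests on three lemmas, which are proved below. The first shows that
the decaying part of the mean cannot imitate the constant part, whatever the
design.

\begin{lemma}\label{count}
If $|t(\ell)|\leq q^\ell$ for all $\ell$, then for every design
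\[
 |Ut|\leq\frac{\sqrt{N}}{1-q},\qquad
 |\mathbf e^\top Ut|\leq\frac{\sqrt2}{1-q}.
\]
\end{lemma}

The second identifies the distance between any two laws of the model.

\begin{lemma}\label{geometry}
For every design, all $\theta,\theta'\in H^*$ and all $v\in\RR^p$,
\begin{gather}
 \Delta_A(\theta,\theta')+|\theta'-\theta|^2
   \asymp\|\theta'-\theta\|_{A,\theta}^2,\label{equiv}\\
 \cI_A(\theta)+\Id\asymp Q_{A,\theta},\label{fisher}\\
 \EE_{\theta'}\big|v^\top\nabla\cL_A(\theta')\big|^{2p}
   \leq C\big(1+\|\theta'-\theta\|_{A,\theta}\big)^{2p}\,
   \|v\|_{A,\theta}^{2p}.\label{score}
\end{gather}
\end{lemma}

The third is a maximal version of \eqref{tail}.

\begin{lemma}\label{maximal}
Let $\theta\in H$ and let $A_1\subset\dots\subset A_m$ be designs with
$Q_{A_m,\theta}\leq2Q_{A_1,\theta}$. Then
\[
 \PP_\theta\Big(\max_{i\leq m}\|\hth_{A_i}-\theta\|_{A_i,\theta}^2\geq x\Big)
 \leq C\ee^{-cx},\qquad x\geq0 .
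\]
\end{lemma}

The case $m=1$ of Lemma \ref{maximal} is \eqref{tail}. Integration gives
$\EE_\theta\|\hth_A-\theta\|_{A,\theta}^2\leq C$. The four risk bounds now follow
from \eqref{norm} and \eqref{gamma}.
\proofend

\noindent{\bf Proof of Lemma \ref{count}.}
The points of a segment have distinct maturities, so $|(Ut)_a|\leq1/(1-q)$. This
gives the first bound.

Let $n_\ell$ be the number of points of $\overline A$ with maturity $\ell$. With
each such point $(k,\ell)$, the set $\overline A$ contains the $k$ points
$(k-i,\ell+i)$, $0\leq i<k$. For fixed $\ell$ and different $k$ these sets are
disjoint. Therefore $D\geq1+2+\dots+n_\ell\geq n_\ell^2/2$, and
\[
 |\mathbf e^\top Ut|=D^{-1/2}\Big|\sum_{\ell}n_\ell\,t(\ell)\Big|
 \leq\sqrt2\sum_\ell q^\ell .
\]
This is the second bound.
\proofend

\noindent{\bf Proof of Lemma \ref{geometry}.}
Write $u=\theta'-\theta$, $\mu=\mu(\theta)$, $\mu'=\mu(\theta')$, and similarly
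for $\Sigma$. By (F1),
\[
 \big|\tau_{\theta'}(\ell)-\tau_\theta(\ell)+\beta g_{\varrho,u_3}(\ell)\big|
 =\big|\tau_{(\beta',\varrho',\bb')}(\ell)-\tau_{(\beta,\varrho,\bb')}(\ell)\big|
 \leq C(|u_1|+|u_2|)q^\ell .
\]
Thus Lemma \ref{count} gives
\begin{equation}\label{mean}
 \mu'-\mu=\tfrac12(\gamma'^2-\gamma^2)\sqrt D\,\mathbf e
   -\beta Ug_{\varrho,u_3}+\zeta,
 \qquad|\zeta|\leq C\sqrt N(|u_1|+|u_2|).
\end{equation}
By (F2), $\|\Sigma'-\Sigma\|_F\leq\sqrt N\|\Sigma'-\Sigma\|
\leq C\sqrt N(|u_1|+|u_2|)$. Together with \eqref{GU} and \eqref{gamma}, these
estimates show that $\Delta^+:=\Delta_A(\theta,\theta')+|u|^2$ is at most
$C\|u\|_{A,\theta}^2$.

For the converse we recover first $\gamma$, then $\varrho$ and $\beta$, and
finally $\bb$. Since $|\tau_{\theta'}(\ell)-\tau_\theta(\ell)|\leq C|u|q^\ell$,
formula \eqref{musigma} and the second bound in Lemma \ref{count} give
\[
 \big|\mathbf e^\top(\mu'-\mu)-\tfrac12(\gamma'^2-\gamma^2)\sqrt D\big|
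 \leq C|u|.
\]
As $\gamma+\gamma'\geq c$, it follows that
\begin{equation}\label{step1}
 N(\gamma'-\gamma)^2\leq D(\gamma'-\gamma)^2\leq C\Delta^+ .
\end{equation}

Next we use the diagonal of $\Sigma$. The points of a segment have distinct
dates, so the corresponding variables $X_{k,\ell}$ are independent. Hence
$\Sigma_{aa}=\gamma^2\,\overline s_a(\varrho)$, where $\overline s_a$ is an
average of some of the functions
\[
 s_\ell(\varrho):=(1-\varrho)^2\sum_{i=0}^\ell\varrho^{2i}
 =\frac{1-\varrho}{1+\varrho}\,(1-\varrho^{2\ell+2}).
\]
Since $1-\varrho^{2\ell+2}\geq(\ell+1)(1-\varrho^2)\varrho^{2\ell}$, for all
$\ell$ and all $|\varrho|<1$ we have
\[
 \frac{s_\ell'(\varrho)}{s_\ell(\varrho)}
 =-\frac{2}{1-\varrho^2}-\frac{(2\ell+2)\varrho^{2\ell+1}}{1-\varrho^{2\ell+2}}
 \leq-\frac{2-2|\varrho|}{1-\varrho^2}\leq-1 .
\]
The inequality $s'\leq-s$ is preserved by averaging. Consequently, for every
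$a\in A$,
\[
 |u_2|\leq|\log\overline s_a(\varrho')-\log\overline s_a(\varrho)|
 \leq C|\Sigma'_{aa}-\Sigma_{aa}|+C|\gamma'-\gamma| .
\]
Square this, sum over $a$ and use \eqref{step1} to get $Nu_2^2\leq C\Delta^+$.
Then \eqref{gamma} and \eqref{step1} give
$Nu_1^2+D(u_1+\gamma u_2)^2\leq C\Delta^+$. Finally, \eqref{mean} gives
$|Ug_{\varrho,u_3}|^2\leq C\Delta^+$. This proves \eqref{equiv}.

Let a dot denote the derivative in the direction $u$. By (F2),
\[
 u^\top\cI_A(\theta)u
 =|\Sigma^{-1/2}\dot\mu|^2+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2
 \asymp|\dot\mu|^2+\|\dot\Sigma\|_F^2 .
\]
Apply \eqref{equiv} to $\theta'=\theta+tu$, divide by $t^2$ and let $t\to0$.
This gives \eqref{fisher} in the interior of $H^*$, and by continuity on all of
$H^*$.

It remains to prove \eqref{score}. We have
\begin{align*}
 D(v_1+\gamma'v_2)^2&\leq2D(v_1+\gamma v_2)^2+2D(\gamma'-\gamma)^2v_2^2,\\
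 |Ug_{\varrho',v_3}|^2&\leq2|Ug_{\varrho,v_3}|^2
   +CN(\varrho'-\varrho)^2|v_3|^2,
\end{align*}
where the second line uses (F1) and Lemma \ref{count}. Since
$|v|\leq\|v\|_{A,\theta}$, these inequalities, \eqref{gamma} and \eqref{fisher}
yield
\[
 v^\top\cI_A(\theta')v\leq C\|v\|_{A,\theta'}^2
 \leq C\big(1+\|\theta'-\theta\|_{A,\theta}^2\big)\|v\|_{A,\theta}^2 .
\]
The score is a polynomial of degree at most two in Gaussian variables. The
$L^{2p}$ norm of such a polynomial is at most a constant, depending only on $p$,
times its $L^2$ norm \cite[Chapter 5]{Ja}. Thus \eqref{score} follows.
\proofend

\noindent{\bf Proof of Lemma \ref{maximal}.}
Put $Q:=Q_{A_1,\theta}$, $\cZ:=Q^{1/2}(H-\theta)$ and
\[
 Z_i(z):=\exp\big\{\cL_{A_i}(\theta+Q^{-1/2}z)-\cL_{A_i}(\theta)\big\}.
\]
We check the assumptions of Lemma \ref{IH}. Since $Q\geq\Id$, the point
$\theta+Q^{-1/2}z$ lies in $H^*$ whenever $z$ is within distance $\delta_0$ of
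$\cZ$. The samples are nested, so the likelihood ratios $Z_i(z)$ form a
$\PP_\theta$-martingale. So do their gradients, because Gaussian densities may
be differentiated under the integral sign. Lemma \ref{gauss}(i), \eqref{equiv}
and the boundedness of $H$ give $\EE_\theta Z_1(z)^{1/2}\leq C\ee^{-c|z|^2}$ on
$\cZ$. By \eqref{score} and $Q_{A_m,\theta}\leq2Q$,
\[
 \EE_\theta\big(Z_m(z)\,|\nabla\log Z_m(z)|^{2p}\big)\leq C(1+|z|)^{2p}.
\]
Thus Lemma \ref{IH} applies. The point
$\widehat z_i:=Q^{1/2}(\hth_{A_i}-\theta)\in\cZ$ satisfies
$Z_i(\widehat z_i)\geq1$ and
$\|\hth_{A_i}-\theta\|_{A_i,\theta}^2\leq2|\widehat z_i|^2$, which gives the
assertion.
\proofend

\noindent{\bf Proof of Theorem \ref{lower}.}
Fix $\vare\in(0,1)$ so small that $H$ contains the closed ball of radius
$\vare(1+\gamma)$ about $\theta$. For $\psi=\gamma$ take
$\theta'=\theta+(\vare D^{-1/2},0,0)$. For $\psi=\bb$ take
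$\theta'=\theta+(0,0,\vare(1+\lambda_A(\varrho))^{-1/2}v)$, where $v$ is a unit
eigenvector of $G_A(\varrho)$ for its least eigenvalue. In both cases
$\|\theta'-\theta\|_{A,\theta}^2\leq2$. The claim follows from \eqref{equiv} and
Lemmas \ref{gauss}(i) and \ref{twopoint}.

For $\beta$ and $\varrho$ we treat sequential designs, which include the fixed
ones. Put $\theta_t:=(\beta-\gamma t,\varrho+t,\bb)$ for $|t|\leq\vare$. The long
run volatility is constant along this path. For a fixed design of size $N$,
(F1) and Lemma \ref{count} therefore show that $\mu(\theta_t)-\mu(\theta)$ and
its first two derivatives in $t$ have norm at most $C\sqrt N$. Differentiating
\eqref{loglik} twice and using (F2), we obtain, for every value of the sample,
\begin{equation}\label{second}
 |\cL_A(\theta_t)+\cL_A(\theta_{-t})-2\cL_A(\theta)|\leq Ct^2(N+\chi_A),
\end{equation}
where $\chi_A:=|\Sigma(\theta)^{-1/2}(Y-\mu(\theta))|^2$.

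Now let $a_1,\dots,a_N$ be chosen sequentially. The joint density of
$(a_1,f_{a_1},\dots,a_N,f_{a_N})$ is the Gaussian density for the fixed design
$A=\{a_1,\dots,a_N\}$, multiplied by selection probabilities which do not depend
on the parameter. Hence the log-likelihood ratio is
$\cL_A(\theta_t)-\cL_A(\theta)$, evaluated at the realised design. Moreover,
$\chi_A$ is the sum of the squares of the $N$ standardised errors in predicting
$f_{a_i}$ from $f_{a_1},\dots,f_{a_{i-1}}$. Under $\PP_\theta$, each of these
errors is standard normal given the past and $a_i$. So $\EE_\theta\chi_A=N$.

Taking expectations in \eqref{second}, we see that the Kullback--Leibler
divergences of the law at $\theta$ from the laws at $\theta_t$ and at
$\theta_{-t}$ have sum at most $Ct^2N$. Both are non-negative, so each obeys this
bound. Apply Lemma \ref{twopoint} with $\theta'=\theta_t$ and
$t=\vare N^{-1/2}$.
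\proofend

\noindent{\bf Proof of Theorem \ref{normal}.}
(i) By \eqref{GU} and Lemma \ref{count}, $G_n(\varrho)\leq CN_n\Id$. Hence
$N_n\to\infty$, and the least eigenvalue of $Q_{n,\theta}$ tends to infinity.
Consistency follows from \eqref{tail}, and \eqref{fisher} gives
$\cI_n\asymp Q_{n,\theta}$ for large $n$.

Fix $z$ and put $u:=\cI_n^{-1/2}z$, $\theta':=\theta+u$. Then
\[
 |u|\to0,\qquad|u_1|+|u_2|=O(N_n^{-1/2}),\qquad
 |u_1+\gamma u_2|=O(D_n^{-1/2}).
\]
Define $h:=\Sigma^{-1/2}(\mu'-\mu)$ and
$B:=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Define $\dot h$ and $\dot B$ in
the same way, with the differences replaced by derivatives at $\theta$ in the
direction $u$. By (F2), both $\|\dot B\|$ and $\|B-\dot B\|_F$ are
$O(N_n^{-1/2})$. By \eqref{gamma}, the error in the linear approximation of
$\gamma'^2/2$ is
\[
 (u_1+\gamma u_2)\Big(\frac{\gamma'+\gamma}{2(1-\varrho')}
   -\frac{\gamma}{1-\varrho}\Big)=O(D_n^{-1/2}|u|).
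\]
Since $\tau_\theta$ is affine in $\bb$, the error in the linear approximation of
$\tau_{\theta'}(\ell)$ is at most $C(|u_1|+|u_2|)|u|q^\ell$. By \eqref{musigma}
and Lemma \ref{count} it follows that $|h-\dot h|=O(|u|)\to0$.

We now use Lemma \ref{expansion} with the standard normal vector
$\Sigma^{-1/2}(Y-\mu)$. In its notation, $V(\dot h,\dot B)=z^\top\xi_n$. This
variable has variance $|z|^2$, and $V(h,B)-V(\dot h,\dot B)\to0$ in $L^2$. The
lemma gives \eqref{lan} for each fixed $z$, together with
$z^\top\xi_n\distr\cN(0,|z|^2)$. Hence $\xi_n\distr\cN(0,\Id)$.

To get uniformity, let $2p\log F_n(z)$ be the left hand side of \eqref{lan}. By
\eqref{score}, the expectation of the integral of $|\nabla F_n|^{2p}$ over any
fixed ball is bounded for large $n$. By \eqref{morrey}, the $F_n$ are therefore
stochastically equicontinuous on bounded sets. The functions
$\exp\{(z^\top\xi_n-|z|^2/2)/(2p)\}$ have the same property, and their infima
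over a bounded set are bounded away from zero in probability. So \eqref{lan}
holds uniformly on bounded sets.

By Theorem \ref{upper}, $\widehat z_n:=\cI_n^{1/2}(\hth_n-\theta)$ is bounded in
probability. With probability tending to one,
$\theta+\cI_n^{-1/2}\xi_n\in H$, and then
\[
 0\leq\cL_n(\hth_n)-\cL_n(\theta+\cI_n^{-1/2}\xi_n)
 =-\tfrac12|\widehat z_n-\xi_n|^2+o_{\PP}(1).
\]
This proves (i).

(ii) Along a subsequence there are unit vectors $v_n$ for which
$v_n^\top G_n(\varrho)v_n$ is bounded. Suppose that $T_n$ is consistent at
$(\beta,\varrho,\bb')$ whenever $|\bb'-\bb|\leq2\vare$, where $\vare$ is so small
that these points lie in $H$. Put
\[
 \pi_n(\bb'):=\PP_{(\beta,\varrho,\bb')}(|T_n-\bb'|\geq\vare/2).
\]
By dominated convergence, the integral of $\pi_n$ over this ball tends to zero.
On the other hand, \eqref{equiv} and Lemmas \ref{gauss}(i) and \ref{twopoint}
show that $\pi_n(\bb')+\pi_n(\bb'+\vare v_n)$ is bounded away from zero along the
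subsequence, uniformly for $|\bb'-\bb|\leq\vare$. Integrating over these $\bb'$
gives a contradiction.
\proofend

\noindent{\bf Proof of Theorem \ref{strong}.}
The bound $O(\log n)$ follows from \eqref{tail} and the Borel--Cantelli lemma.
For strictly increasing designs $N_n\geq n$, so this bound gives strong
consistency of $(\widehat\beta_n,\widehat\varrho_n)$.

For such designs the matrices $Q_n:=Q_{n,\theta}$ are non-decreasing, and
$n^2\leq\det Q_n\leq(CD_n)^p$. Divide the indices into the finite blocks
\[
 \{n:2^i\leq\det Q_n<2^{i+1}\},\qquad i\in\ZZ_+ .
\]
If $n\leq n'$ lie in one block, then the eigenvalues of
$Q_n^{-1/2}Q_{n'}Q_n^{-1/2}$ are at least $1$ and have product less than $2$. So
$Q_{n'}\leq2Q_n$. Apply Lemma \ref{maximal} to the $i$th block with
$x=2c^{-1}\log i$, where $c$ is the constant of that lemma. The resulting
probabilities are summable. Hence, almost surely for large $i$, we have
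$\|\hth_n-\theta\|_{n,\theta}^2\leq2c^{-1}\log i$ throughout the $i$th block.
Since $i=O(\log D_n)$ there, the second bound follows. Under \eqref{loglog} it
gives $\hbb_n\to\bb$ a.s.
\proofend

\noindent{\bf Proof of Proposition \ref{designs}.}
Put $\Phi_v(\ell):=\sum_{i\geq\ell}g_{\varrho,v}(i)$. Then
$|\Phi_v(\ell)|\leq C|v|q^\ell$, and \eqref{GU} becomes
\begin{equation}\label{energy}
 v^\top G_A(\varrho)v
 =\sum_{a=(k,\ell)\in A}\frac{(\Phi_v(\ell)-\Phi_v(\ell+d_a))^2}{d_a}.
\end{equation}
We have $g_{\varrho,v}(\ell+1)=\varrho g_{\varrho,v}(\ell)$ for $\ell\geq J$.
The matrix $(R_\varrho(j,\ell))_{j,\ell\leq J}$ has determinant one, being the
product of a unit triangular matrix and its transpose. Therefore
$v\mapsto(\Phi_v(0),\dots,\Phi_v(J))$ is a linear bijection, and uniformly on
$H^*$,
\begin{equation}\label{phi}
 \sum_{\ell=0}^J\Phi_v(\ell)^2\asymp|v|^2,\qquad
 \Phi_v(\ell)=\varrho^{\ell-J}\Phi_v(J)\quad\text{for }\ell\geq J.
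\end{equation}

(i) The rows of $U$ are orthonormal, so
$|Ug_{\varrho,v}|^2\leq K\sum_\ell g_{\varrho,v}(\ell)^2\leq CK|v|^2$. In the
rectangle, $d_{(k,\ell)}=1$ for $\ell<L$ and $d_{(k,L)}=k$. This gives $D_A$, and
also $|Ug_{\varrho,v}|^2\geq K\sum_{\ell\leq J}g_{\varrho,v}(\ell)^2\geq cK|v|^2$.

(ii) Let $\cM=\{\ell_1<\dots<\ell_m\}$. Then
$d_{(k,\ell_i)}=k\wedge(\ell_{i+1}-\ell_i)$ for $i<m$, and $d_{(k,\ell_m)}=k$.
Thus \eqref{energy} equals
\[
 n\sum_{i<m}\frac{(\Phi_v(\ell_i)-\Phi_v(\ell_{i+1}))^2}{\ell_{i+1}-\ell_i}
 +\Phi_v(\ell_m)^2\log n+O(|v|^2).
\]
The coefficient of $n$ vanishes exactly when $\Phi_v$ is constant on $\cM$. Both
coefficients vanish exactly when $\Phi_v=0$ on $\cM$.

Suppose that $\cM$ contains all maturities less than $J$. If it has two further
elements, then \eqref{phi} and $0<|\varrho|<1$ show that $\Phi_v$ is constant on
$\cM$ only for $v=0$. So $\lambda_n\asymp n$. If it has exactly one further
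element, then $\Phi_v$ can be a non-zero constant on $\cM$, but it vanishes on
$\cM$ only for $v=0$. So $\lambda_n\asymp\log n$. In the remaining cases, $\cM$
either misses some $j<J$ or misses every $j\geq J$. By \eqref{phi} there is then
a vector $v\neq0$ with $\Phi_v=0$ on $\cM$, and $\lambda_n$ is bounded.

(iii) The sums $k+\ell$ are distinct for $(k,\ell)\in A_n$, so $d_{(k,\ell)}=k$.
Hence \eqref{energy} equals
$\sum_{k\in\cT,\,k\leq n}k^{-1}\sum_{\ell\leq J}\Phi_v(\ell)^2+O(|v|^2)$, and
\eqref{phi} gives the result.
\proofend

\noindent{\bf Proof of Theorem \ref{example}.}
We first evaluate the design. Clearly $N_n\asymp n$ and $D_n\asymp n^2$. Let
$\cM:=\{0,\dots,J+2\}\setminus\{J\}$. Since $A_n\supset\{1,\dots,n\}\times\cM$,
monotonicity and \eqref{energy} give
\begin{equation}\label{panel}
 v^\top G_n(\varrho)v\geq\frac{n-1}{2}\sum(\Phi_v(\ell)-\Phi_v(\ell'))^2,
\end{equation}
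where the sum runs over consecutive elements $\ell<\ell'$ of $\cM$. The last of
these differences is $(1-\varrho)\Phi_v(J+1)=\varrho(1-\varrho)\Phi_v(J)$. Hence
the sum in \eqref{panel} is at least
$c\big(\sum_{\ell<J}\Phi_v(\ell)^2+\varrho^2\Phi_v(J)^2\big)$. In particular,
\begin{equation}\label{smallrho}
 \lambda_n(\varrho)\geq c\,n\varrho^2,\qquad n\geq2 .
\end{equation}

At $\varrho=0$, each point $(k,J)\in A_n$ contributes $\Phi_v(J)^2$ to
\eqref{energy}. Together with \eqref{panel} this gives $\lambda_n(0)\geq ct_n$.
Still at $\varrho=0$, let $v^*$ be the vector for which $\Phi_{v^*}$ is the
indicator of $\{J\}$. Its last coordinate is $1$, so $|v^*|\geq1$. For $v^*$, a
term of \eqref{energy} is non-zero only if $\ell=J$ or $\ell+d_a=J$. There are
$t_n$ terms of the first kind and at most $t_n+1$ of the second. Thus
\begin{equation}\label{vstar}
 v^{*\top}G_n(0)v^*\leq2t_n+1,
\end{equation}
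and $\lambda_n(0)\asymp t_n$ for large $n$.

Next we give a strongly consistent estimator. For each $\ell\leq J$, infinitely
many of the i.i.d.\ variables $X_{k,\ell}$, $k\in\NN$, are eventually observed.
Their averages converge a.s.\ to
$\frac12\gamma^2(1-\varrho^{\ell+1})^2-\beta g_{\varrho,\bb}(\ell)$. Equate the
averages to these expressions, substitute $(\widehat\beta_n,\widehat\varrho_n)$
and solve the resulting invertible linear system for $\bb$. By Theorem
\ref{strong}, this estimator is strongly consistent on $H$.

We now show that the MLE is not. Fix $\vare\in(0,1)$ such that
$(\beta,0,\bb+\vare v^*)$ is an interior point of $H$. Let $\alpha,\kappa>0$ be
constants to be chosen, and assume that $t_n\leq\kappa\log\log n$ for large $n$.
Put
\[
 n_j:=j^j,\qquad\varrho_j:=\sqrt{\frac{\alpha\log j}{n_j}},\qquad
 \theta_j:=\big(\beta(1-\varrho_j),\,\varrho_j,\,\bb+\vare v^*\big).
\]
For large $j$ we have $\theta_j\in H$. The points $\theta_j$ and $\theta$ have
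the same long run volatility. So \eqref{equiv} and \eqref{vstar} give
\[
 \Delta_{A_n}(\theta,\theta_j)\leq C(n\varrho_j^2+t_n+1).
\]
Here $n_{j-1}\varrho_j^2\to0$, and $t_{n_j}\leq2\kappa\log j$ for large $j$. Also
$\|\Sigma(\theta_j)-\Sigma(\theta)\|\leq C\varrho_j\to0$, uniformly in the
design. Let $\cF_j$ be the $\sigma$-algebra generated by the sample on $A_{n_j}$.
By Lemma \ref{gauss}(ii) there is $C_1$, independent of $\alpha$ and $\kappa$,
such that for large $j$
\begin{align}
 \PP_{\theta_j}(E)&\geq j^{-C_1\kappa}\,\PP_\theta(E)^2,
   &&E\in\cF_{j-1},\label{there}\\
 \PP_\theta(E)&\geq j^{-C_1(\alpha+\kappa)}\,\PP_{\theta_j}(E)^2,
   &&E\in\cF_j.\label{back}
\end{align}

Let $E_j:=\{|\hbb_{n_j}-\bb|\geq\vare/2\}$. Outside $E_j$ we have
$|\hbb_{n_j}-\bb-\vare v^*|\geq\vare/2$. Apply \eqref{tail} at $\theta_j$ and use
\eqref{smallrho}. This gives
\begin{equation}\label{miss}
 \PP_{\theta_j}(E_j^{\,c})\leq Cj^{-c_1\alpha},
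\end{equation}
where $c_1>0$ depends only on $H$, $J$ and $\vare$. Now choose
$\alpha:=1/(2C_1)$, and then $\kappa$ so small that $C_1\kappa<c_1\alpha$ and
$6C_1\kappa\leq1$.

Suppose that with positive $\PP_\theta$-probability only finitely many $E_j$
occur. Then there are $j_0$ and $\pi_0>0$ such that the events
$\Omega_j:=\bigcap_{i=j_0}^jE_i^{\,c}$ satisfy $\PP_\theta(\Omega_j)\geq\pi_0$
for all $j\geq j_0$. By \eqref{there} and \eqref{miss}, for large $j$,
\[
 \PP_{\theta_j}(\Omega_{j-1}\cap E_j)
 \geq\pi_0^2j^{-C_1\kappa}-Cj^{-c_1\alpha}
 \geq\tfrac12\pi_0^2j^{-C_1\kappa}.
\]
Then \eqref{back} gives
\[
 \PP_\theta(\Omega_{j-1}\cap E_j)
 \geq\tfrac14\pi_0^4\,j^{-C_1\alpha-3C_1\kappa}\geq\frac{\pi_0^4}{4j}.
\]
The events $\Omega_{j-1}\cap E_j$ are disjoint, so their probabilities cannot
have a divergent sum. This contradiction shows that
$\limsup_n|\hbb_n-\bb|\geq\vare/2$ holds $\PP_\theta$-a.s.
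\proofend

\noindent{\bf Proof of Proposition \ref{bonds}.}
In both cases
\[
 \operatorname{Cov}(X_{1,\ell},X_{1,\ell'})
 =\frac{\beta^2}{1-\varrho^2}
  \big(\varrho^{|\ell-\ell'|}-\varrho^{\ell+\ell'+2}\big).
\]
In case (i) the sample is equivalent to the centred vector
$(X_{1,i^2})_{i\leq n}$. Its covariances are
$\beta^2(1-\varrho^2)^{-1}\mathbf 1_{\{i=j\}}+O(q^{i+j})$. Take two distinct
nearby points $(\beta,\varrho)$ with the same value of $\beta^2/(1-\varrho^2)$,
differing in both coordinates.

In case (ii) the sample is equivalent to the variables
\[
 (2i-1)^{-1/2}\sum_{(i-1)^2\leq\ell<i^2}X_{1,\ell},\qquad i\leq n .
\]
Their means are $\frac12\gamma^2\sqrt{2i-1}+O(q^i)$. Summing the geometric series
shows that their covariances are
$\gamma^2\mathbf 1_{\{i=j\}}+O(q^{|i-j|}/\sqrt{ij})$. Take two nearby points with
the same $\gamma$ and $\bb$ but different $\varrho$, hence different $\beta$.

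In both cases the differences of the means and of the covariances at the two
points are square summable. The eigenvalues of the covariance matrices are
bounded above and below, as in (F2). By Lemma \ref{gauss}(i), the Hellinger
affinity of the two laws stays bounded away from zero as $n\to\infty$. Lemma
\ref{twopoint} then excludes consistency at both points.
\proofend

\section*{Appendix B}
\renewcommand{\thesection}{B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}\setcounter{lemma}{0}

The first three lemmas are standard. We include short proofs to make clear that
the dimension plays no role.

\begin{lemma}\label{gauss}
Let $P=\cN(\mu,\Sigma)$ and $P'=\cN(\mu',\Sigma')$, where the eigenvalues of
$\Sigma$ and $\Sigma'$ lie in $[1/M,M]$. Put
$\Delta:=|\mu'-\mu|^2+\|\Sigma'-\Sigma\|_F^2$. With constants depending only on
$M$, the following hold.
\begin{itemize}
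\item[\rm(i)] $\ee^{-C\Delta}\leq\int\sqrt{dP\,dP'}\leq\ee^{-c\Delta}$.
\item[\rm(ii)] If $\|\Sigma'-\Sigma\|\leq1/(2M)$, then
$P'(E)^2\leq\ee^{C\Delta}P(E)$ for every event $E$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
After an affine change of variables, $P=\cN(0,\Id)$ and $P'$ is the product of
laws $\cN(h_i,1+\nu_i)$. Here $1+\nu_i\in[M^{-2},M^2]$ and
$\sum(h_i^2+\nu_i^2)\asymp\Delta$. Direct integration gives
\[
 -\log\int\sqrt{dP\,dP'}
 =\sum_i\Big(\frac{h_i^2}{4(2+\nu_i)}
   +\frac12\log\frac{2+\nu_i}{2\sqrt{1+\nu_i}}\Big),
\]
which proves (i). In (ii) we have $|\nu_i|\leq1/2$, so
\[
 \log\int\Big(\frac{dP'}{dP}\Big)^2dP
 =\sum_i\Big(\frac{h_i^2}{1-\nu_i}-\frac12\log(1-\nu_i^2)\Big)\leq C\Delta .
\]
The Cauchy--Schwarz inequality completes the proof.
\proofend

\begin{lemma}\label{twopoint}
Let $P,P'$ be probability measures with affinity $\alpha=\int\sqrt{dP\,dP'}$.
Then $P(E)+P'(E^c)\geq\alpha^2/2$ for every event $E$. For all vectors
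$\psi,\psi'$ and every statistic $T$,
\[
 \max\big(\EE_P|T-\psi|^2,\ \EE_{P'}|T-\psi'|^2\big)
 \geq\alpha^2|\psi-\psi'|^2/16 .
\]
Moreover, $\alpha^2\geq\exp\{-\EE_P\log(dP/dP')\}$ if $P$ and $P'$ are
equivalent.
\end{lemma}

\noindent{\bf Proof.}
By the Cauchy--Schwarz inequality,
$\alpha^2\leq\int(dP\wedge dP')\int(dP\vee dP')\leq2(P(E)+P'(E^c))$. For the
second claim take $E=\{|T-\psi|\geq|\psi-\psi'|/2\}$. The third is Jensen's
inequality.
\proofend

\begin{lemma}\label{expansion}
For a standard normal vector $y$, a vector $h$ and a symmetric matrix $B$, put
$V(h,B):=h^\top y+\frac12(y^\top By-\tr B)$. Its variance is
$|h|^2+\frac12\|B\|_F^2$. Consider a sequence of pairs $(h,B)$, in arbitrary
dimensions, such that $\|B\|\to0$ and $\Var V(h,B)\to\sigma^2<\infty$. Then
$V(h,B)\distr\cN(0,\sigma^2)$ and
\[
 \log\frac{d\cN(h,\Id+B)}{d\cN(0,\Id)}(y)
 =V(h,B)-\frac{\sigma^2}{2}+o_{\PP}(1).
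\]
\end{lemma}

\noindent{\bf Proof.}
We may assume that $B$ is diagonal, with entries $\nu_j$. The log-likelihood
ratio equals
\[
 \sum_j\frac{h_jy_j+\nu_j(y_j^2-1)/2}{1+\nu_j}
 +\frac12\sum_j\Big(\frac{\nu_j-h_j^2}{1+\nu_j}-\log(1+\nu_j)\Big).
\]
Since $\max_j|\nu_j|\to0$, the first term differs from $V(h,B)$ by $o(1)$ in
$L^2$, and the second tends to $-\sigma^2/2$. The logarithm of the characteristic
function of $V(h,B)$ at $t$ is
\[
 -\frac12\sum_j\Big(\log(1-\mathrm it\nu_j)+\mathrm it\nu_j
   +\frac{t^2h_j^2}{1-\mathrm it\nu_j}\Big),
\]
which tends to $-t^2\sigma^2/2$.
\proofend

The last lemma is a version, for a filtration, of the large deviation bound in
\cite[Section I.5]{IH}. We use Morrey's inequality \cite[Section 4.5.3]{EG} in
the following form. If $F$ is continuously differentiable on a ball
$B\subset\RR^p$ of radius $\delta$, then
\begin{equation}\label{morrey}
 \sup_{z,z'\in B}|F(z)-F(z')|^{2p}\leq C_p\,\delta^p\int_B|\nabla F|^{2p}.
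\end{equation}

\begin{lemma}\label{IH}
Let $\cZ\subset\RR^p$ be compact, and let $\cZ^*$ be its closed
$\delta_0$-neighbourhood, where $0<\delta_0\leq1$. Let $Z_1,\dots,Z_m$ be
positive, continuously differentiable random functions on $\cZ^*$. Assume that,
for a fixed filtration, $(Z_i(z),\nabla Z_i(z))_{i\leq m}$ is a martingale for
every $z$, and that
\begin{align*}
 \EE Z_1(z)^{1/2}&\leq C_0\ee^{-c_0|z|^2},&&z\in\cZ,\\
 \EE\big(Z_m(z)|\nabla\log Z_m(z)|^{2p}\big)&\leq C_0(1+|z|)^{2p},&&z\in\cZ^*.
\end{align*}
Then, with constants depending only on $p$, $\delta_0$, $c_0$ and $C_0$,
\[
 \PP\Big(\max_{i\leq m}\ \sup_{z\in\cZ,\,|z|\geq x}Z_i(z)\geq1\Big)
 \leq C\ee^{-cx^2},\qquad x\geq0 .
\]
\end{lemma}

\noindent{\bf Proof.}
Fix $r\geq0$. Put $\delta:=\delta_0\ee^{-c_0r^2/(2p)}$ and $F_i:=Z_i^{1/(2p)}$.
The shell $\{z\in\cZ:r\leq|z|\leq r+1\}$ can be covered by at most
$C(1+r)^p\delta^{-p}$ balls of radius $\delta$ with centres in the shell. Let $B$
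be one of them, with centre $z_0$. If $\sup_BZ_i\geq1$, then either
$F_i(z_0)\geq1/2$ or $\sup_B|F_i-F_i(z_0)|\geq1/2$.

The sequence $Z_i(z_0)^{1/2}$ is a positive supermartingale. So the probability
that the first alternative occurs for some $i$ is at most $2^pC_0\ee^{-c_0r^2}$.

By \eqref{morrey}, the second alternative implies
\[
 W_i:=\delta^p\int_B\frac{|\nabla Z_i|^{2p}}{Z_i^{2p-1}}\geq c .
\]
The function $(s,y)\mapsto|y|^{2p}/s^{2p-1}$ is convex for $s>0$, so $(W_i)$ is a
submartingale. By assumption, $\EE W_m\leq C\delta^{2p}(1+r)^{2p}$. By Doob's
inequality, the probability that the second alternative occurs for some $i$ is
at most $C(1+r)^{2p}\ee^{-c_0r^2}$.

Multiplying by the number of balls gives the bound $C(1+r)^{3p}\ee^{-c_0r^2/2}$
for the shell. It remains to sum over $r=x,x+1,x+2,\dots$.
\proofend

\begin{thebibliography}{99}

\bibitem{Ba} {\sc Bachoc, F.} (2014),
{\em Asymptotic analysis of the role of spatial sampling for covariance
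parameter estimation of Gaussian processes},
Journal of Multivariate Analysis, {\bf 125}, 1--35.

\bibitem{EG} {\sc Evans, L. C.} and {\sc Gariepy, R. F.} (1992),
{\em Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton.

\bibitem{Fa} {\sc Farrell, R. H.} (1964),
{\em Asymptotic behavior of expected sample size in certain one sided tests},
Annals of Mathematical Statistics, {\bf 35}, 36--72.

\bibitem{F14} {\sc F\"ul\"op, E.} (2014),
{\em Strong consistency of parameter estimators and simulations in a forward
interest rate model},
Acta Scientiarum Mathematicarum, {\bf 80(1-2)}, doi:10.14232/actasm-014-020-z.

\bibitem{FP07} {\sc F\"ul\"op, E.} and {\sc Pap, G.} (2007),
{\em Asymptotically optimal tests for a discrete time random field HJM type
interest rate model},
Acta Scientiarum Mathematicarum, {\bf 73(3-4)}, 637--661.

\bibitem{FP09} {\sc F\"ul\"op, E.} and {\sc Pap, G.} (2009),
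{\em Strong consistency of maximum likelihood estimators for a discrete-time
random field HJM-type interest rate model},
Lithuanian Mathematical Journal, {\bf 49(1)}, 5--25.

\bibitem{GPZ04} {\sc G\'all, J.}, {\sc Pap, G.} and {\sc Zuijlen, M. v.} (2004),
{\em Maximum likelihood estimator of the volatility of forward rates driven by
geometric spatial AR sheet},
Journal of Applied Mathematics, {\bf 2004(4)}, 293--309.

\bibitem{GPZ06} {\sc G\'all, J.}, {\sc Pap, G.} and {\sc Zuijlen, M. v.} (2006),
{\em Forward interest rate curves in discrete time settings driven by random
fields},
Computers \& Mathematics with Applications, {\bf 51(3-4)}, 387--396.

\bibitem{GPZ14} {\sc G\'all, J.}, {\sc Pap, G.} and {\sc Zuijlen, M. v.} (2014),
{\em Joint ML estimation of all parameters in a discrete time random field HJM
type interest rate model}, arXiv:1401.3191.

\bibitem{IH} {\sc Ibragimov, I. A.} and {\sc Has'minskii, R. Z.} (1981),
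{\em Statistical Estimation: Asymptotic Theory}, Springer-Verlag, New York.

\bibitem{Ja} {\sc Janson, S.} (1997),
{\em Gaussian Hilbert Spaces}, Cambridge University Press.

\bibitem{LRW} {\sc Lai, T. L.}, {\sc Robbins, H.} and {\sc Wei, C. Z.} (1979),
{\em Strong consistency of least squares estimates in multiple regression II},
Journal of Multivariate Analysis, {\bf 9}, 343--361.

\bibitem{LW} {\sc Lai, T. L.} and {\sc Wei, C. Z.} (1982),
{\em Least squares estimates in stochastic regression models with applications
to identification and control of dynamic systems},
The Annals of Statistics, {\bf 10}, 154--166.

\bibitem{MM} {\sc Mardia, K. V.} and {\sc Marshall, R. J.} (1984),
{\em Maximum likelihood estimation of models for residual covariance in spatial
regression}, Biometrika, {\bf 71}, 135--146.

\end{thebibliography}
\end{document}
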